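# A short proof of stability for iterative regularization with convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the stability theorem of Molinari, Massias, Rosasco and Villa for primal-dual iterations run on noisy data, with a bias that is only convex. After a change of variable, the argument consists of one subgradient inequality, the expansion of two squares and the triangle inequality. A single estimate gives both bounds of the theorem, under the same assumptions and with smaller constants. As a by-product, the early-stopping error for sparse recovery at noise level $\delta$ improves from $O(\sqrt\delta)$ to $O(\delta)$.

## 1 Introduction

A linear model with many parameters can fit the data in many ways, and an exact fit can be very sensitive to noise. Iterative regularization handles both difficulties with one algorithm: its limit selects a solution, and its stopping time limits the effect of the noise. The theory is classical when the bias is the Euclidean norm (Engl et al., 1996). Dual gradient methods cover strongly convex biases (Matet et al., 2017). The Bregman iteration covers general convex ones, at the price of an inner optimization problem (Burger et al., 2007).

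Molinari et al. (2021) showed that the algorithm of Chambolle and Pock (2011) handles any convex bias using only proximity operators and matrix-vector products. Their main result, the proposition titled "Stability" in their Section 4.3, bounds the duality gap and the residual of the averaged iterates under worst case noise.

Their proof follows Rasch and Chambolle (2020). A one-step estimate is summed in two different ways, one for each bound, with four applications of Young's inequality. Both sums contain the unknown distances from the dual iterates to a dual solution. These are bounded by a discrete Bihari lemma (Schmidt et al., 2011) and substituted back. The later analyses of Vega et al. (2022) and Mirciu et al. (2026) also rely on that lemma.

In this paper we prove the same theorem without these steps. We use a known change of variable, under which an iteration is a noiseless step followed by a fixed translation of size $O(\delta)$. The noiseless step decreases the squared distance to a saddle-point by at least the gap plus a multiple of the squared residual. The triangle inequality then accounts for the translation, provided the accumulated decrease is counted as one more coordinate. The whole proof is in Appendix B.1. Appendix A compares it with earlier proofs and credits its ingredients.

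**Notation.** $\mathcal H$ and $\mathcal K$ are real Hilbert spaces, for instance $\mathbb R^p$ and $\mathbb R^n$. The operator $X:\mathcal H\to\mathcal K$ is linear and bounded, with adjoint $X^\top$. The bias $J:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. Its proximity operator is characterized by: $w=\operatorname{prox}_{\tau J}(a)$ if and only if $(a-w)/\tau\in\partial J(w)$.

## 2 Problem setting and algorithm

The problem of interest and its Lagrangian are

$$
\min_{w\in\mathcal H} J(w)\quad\text{s.t.}\quad Xw=y,
\qquad\qquad
\mathcal L(w,\theta)=J(w)+\langle\theta,Xw-y\rangle .
$$

As in Molinari et al. (2021), we assume that $\mathcal L$ has a saddle-point, and we fix any such point $z^\star=(w^\star,\theta^\star)$. Equivalently,

$$
Xw^\star=y,\qquad -X^\top\theta^\star\in\partial J(w^\star). \tag{1}
$$

The available datum is $y^\delta$, with $\|y^\delta-y\|\le\delta$. The equation $Xw=y^\delta$ need not be solvable.

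Given step-sizes $\tau,\sigma>0$, an arbitrary $z_0=(w_0,\theta_0)$ and $\theta_{-1}=\theta_0$, the algorithm is

$$
\begin{cases}
w_{k+1}=\operatorname{prox}_{\tau J}\big(w_k-\tau X^\top(2\theta_k-\theta_{k-1})\big),\\
\theta_{k+1}=\theta_k+\sigma(Xw_{k+1}-y^\delta).
\end{cases}\tag{2}
$$

The averaged iterates are $\overline w^k=\frac1k\sum_{t=1}^k w_t$ and $\overline\theta^k=\frac1k\sum_{t=1}^k\theta_t$. Squared distances are measured by

$$
V(w,\theta)=\frac1{2\tau}\|w\|^2+\frac1{2\sigma}\|\theta\|^2,
\qquad V_0=V(z_0-z^\star).
$$

## 3 Theoretical analysis

We first merge the two error measures into one. We then state the stability theorem and its consequences for early stopping, and specialize them to the $\ell_1$ norm. Proofs are in Appendix B.

### 3.1 Measure of optimality

Since $Xw^\star=y$, the duality gap does not depend on its dual argument:

$$
\mathcal L(w,\theta^\star)-\mathcal L(w^\star,\theta)
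=J(w)-J(w^\star)+\langle\theta^\star,Xw-y\rangle=:D(w).
$$

By (1), $D$ is a Bregman divergence of $J$ at $w^\star$, so it is convex and nonnegative. It can vanish at infeasible points, which is why the residual must also be controlled. For $\varepsilon\in(0,1]$ we therefore use

$$
G(w)=D(w)+\frac{\sigma(1-\varepsilon)}2\|Xw-y\|^2 ,
$$

which is again convex and nonnegative. Both terms refer to the noiseless datum $y$.

### 3.2 Stability and early stopping

**Theorem 1 (Stability).** *Let $\varepsilon\in(0,1]$ and $\sigma\tau\|X\|^2\le\varepsilon$. For every $k\ge1$,*

$$
G(\overline w^k)\le\frac1k\Big(\sqrt{V_0}+\sqrt\sigma\,\delta k\Big)^2. \tag{3}
$$

*In particular, for $\varepsilon\in(0,1)$,*

$$
\mathcal L(\overline w^k,\theta^\star)-\mathcal L(w^\star,\overline\theta^k)
\le\frac1k\Big(\sqrt{V_0}+\sqrt{2\sigma}\,\delta k\Big)^2, \tag{4}
$$

$$
\|X\overline w^k-y\|^2\le\frac{2(1+\varepsilon)}{\sigma\varepsilon(1-\varepsilon)}
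\left[\sqrt{2\sigma V_0}\,\delta+\frac{\sigma\varepsilon}{1-\varepsilon}\delta^2+2\sigma\delta^2k+\frac{V_0}k\right]. \tag{5}
$$

Inequalities (4) and (5) are the theorem of Molinari et al. (2021), with its original constants. The exact case corresponds to $\delta=0$, where (3) reads $G(\overline w^k)\le V_0/k$.

The proof also controls the dual iterates, which gives a residual bound of better order than (5).

**Proposition 2 (Residual).** *If $\sigma\tau\|X\|^2\le1$, then for every $k\ge1$,*

$$
\|X\overline w^k-y\|\le\frac1k\sqrt{\frac{8V_0}\sigma}+(1+\sqrt2)\,\delta. \tag{6}
$$

Substituting a stopping time of order $1/\delta$ in (3) and (6) gives the following.

**Corollary 3 (Early stopping).** *Let $\sigma\tau\|X\|^2\le1$ and $0<c_1\le k\delta\le c_2$. Then*

$$
D(\overline w^k)\le\frac{(\sqrt{V_0}+c_2\sqrt\sigma)^2}{c_1}\,\delta,
\qquad
\|X\overline w^k-y\|\le\left(\frac1{c_1}\sqrt{\frac{8V_0}\sigma}+1+\sqrt2\right)\delta .
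$$

**Remark 4.** At the same stopping time, (5) only gives a residual of order $\sqrt\delta$. Moreover, (3) and (6) allow the limiting step-sizes $\sigma\tau\|X\|^2=1$, which the original statement excludes.

**Proof sketch.** In the variable $v_k=w_k-\tau X^\top(\theta_k-\theta_{k-1})$, the extrapolation in (2) disappears. What remains is a proximal step, a multiplier step and a Landweber step, that is, a gradient step on least squares.

Suppose the data are exact and let $r$ be the residual. The multiplier step increases $V$ by $\frac\sigma2\|r\|^2$, up to an inner product that the proximal step cancels. The Landweber step decreases $V$ by at least $\sigma(1-\frac\varepsilon2)\|r\|^2$. The difference is the residual term of $G$, and the proximal step supplies the term $D$. Noise only translates the result, by a vector $e$ with $V(e)\le\sigma\delta^2$.

### 3.3 An example: sparse recovery

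Let $\mathcal H=\mathbb R^p$ and $J=\|\cdot\|_1$. Set $\Gamma=\{j:|(X^\top\theta^\star)_j|=1\}$, and let $X_\Gamma$ be the restriction of $X$ to vectors supported on $\Gamma$. An error bound of Grasmair et al. (2011) turns Corollary 3 into an estimate in norm.

**Corollary 5 (Early stopping for $J=\|\cdot\|_1$).** *In the setting of Corollary 3, suppose that $X_\Gamma$ is injective. Then*

$$
\|\overline w^k-w^\star\|\le C\delta,
$$

*where $C$ depends only on $X$, $z^\star$, $z_0$, $\tau$, $\sigma$, $c_1$ and $c_2$.*

Under the same injectivity assumption, Molinari et al. (2021) obtain $C'\sqrt\delta+C''\delta$. The linear order matches the one proved for Tikhonov regularization by Grasmair et al. (2011).

## 4 Conclusion

The stability of iterations (2) follows from a noiseless descent inequality and the triangle inequality. The gap and the residual can be estimated together, with no preliminary bound on the dual iterates. The argument is dimension free, and it also gives the linear rate for sparse recovery. We have not treated the smooth terms, inexact proximity operators or general data fits considered by Molinari et al. (2024) and Mirciu et al. (2026). It would be interesting to see how far those analyses can be shortened in the same way.

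## Appendix A. Detailed discussion of related works

**• Stability proofs for noisy data.** In Molinari et al. (2021), the noise enters through $\delta\sum_t\|\theta_t-\theta^\star\|$. This term is the reason for the Bihari lemma and for the second pass through the estimates. It never appears in the proof below. Molinari et al. (2024) and Vega et al. (2022) obtain bounds of the same order as (4) and (5) for more general iterations.

Mirciu et al. (2026, Theorem 3.1) treat the variant with primal extrapolation, using a quadratic form with a primal-dual cross term. They bound this form from below by Young's inequality, apply the Bihari lemma and substitute back. That theorem bounds Bregman divergences but not the residual, and its noise constants blow up as $\sigma\tau\|X\|^2\to1$.

**• Short proofs for exact data.** The Chambolle–Pock algorithm is a proximal point method in a suitable metric (He and Yuan, 2012). Lu and Yang (2023) derive from this a four-line proof of the $O(1/k)$ rate for the gap. Their inexact result, Theorem 3, assumes a bounded primal-dual domain. It does not cover (2), where the multiplier ranges over the whole space.

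**• The change of variable.** The three-step form (7) below is known. It is the primal-dual Davis–Yin algorithm of Salim et al. (2022) without a smooth term, and an instance of the splitting of Latafat and Patrinos (2017). Condat and Richtárik (2023, Algorithm 1 and Theorem 1) write it in this way and analyze it with a block diagonal Lyapunov function. Step 2 below is a descent estimate of that kind, worked out for a linear constraint.

**• Errors and the triangle inequality.** Comparing an inexact step with the exact step from the same point is the classical way to control distances in proximal methods (Rockafellar, 1976; Combettes, 2001). Keeping the accumulated dissipation under the same square root as the energy is familiar from evolution equations. The contribution here is to combine these devices with (7), so that a single recursion yields both (4) and (5).

**• Feasibility rates.** For exact data, an $O(1/k)$ bound on the unsquared residual of the averages is known; see Malitsky (2017, Theorem 1). Proposition 2 is a counterpart for noisy data. It uses the standard fact that the multiplier accumulates the residuals.

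## Appendix B. Proofs

### B.1 Proof of Theorem 1

*Step 1: the noise is a translation.* Set $v_k=w_k-\tau X^\top(\theta_k-\theta_{k-1})$ and $u_k=(v_k,\theta_k)$. Since $\theta_{-1}=\theta_0$, we have $u_0=z_0$. For every $k\ge0$, iterations (2) read

$$
\begin{cases}
w_{k+1}=\operatorname{prox}_{\tau J}(v_k-\tau X^\top\theta_k),\\
\theta_{k+1}=\theta_k+\sigma(Xw_{k+1}-y^\delta),\\
v_{k+1}=w_{k+1}-\tau\sigma X^\top(Xw_{k+1}-y^\delta).
\end{cases}\tag{7}
$$

Fix $k$, and write $w=w_{k+1}$, $\ r=Xw-y=X(w-w^\star)$ and $\xi=y^\delta-y$. Then $u_{k+1}=\hat u+e$, where

$$
\hat u=(w-\tau\sigma X^\top r,\ \theta_k+\sigma r),\qquad e=(\tau\sigma X^\top\xi,\ -\sigma\xi).
$$

The step-size condition gives $V(e)\le\frac{\sigma\varepsilon}2\delta^2+\frac\sigma2\delta^2\le\sigma\delta^2$.

*Step 2: descent without noise.* By (7), $(v_k-w)/\tau-X^\top\theta_k\in\partial J(w)$. The subgradient inequality, tested at $w^\star$, gives

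$$
D(w)+\langle\theta_k-\theta^\star,r\rangle
\le\frac1\tau\langle v_k-w,\,w-w^\star\rangle
\le\frac1{2\tau}\|v_k-w^\star\|^2-\frac1{2\tau}\|w-w^\star\|^2 ,
$$

where the last two expressions differ by $\frac1{2\tau}\|v_k-w\|^2$. Next, expand the two squares in $V(\hat u-z^\star)$, using $\sigma\tau\|X^\top r\|^2\le\varepsilon\|r\|^2$:

$$
\begin{aligned}
\frac1{2\tau}\|w-w^\star-\tau\sigma X^\top r\|^2&\le\frac1{2\tau}\|w-w^\star\|^2-\sigma\|r\|^2+\frac{\sigma\varepsilon}2\|r\|^2,\\
\frac1{2\sigma}\|\theta_k-\theta^\star+\sigma r\|^2&=\frac1{2\sigma}\|\theta_k-\theta^\star\|^2+\langle\theta_k-\theta^\star,r\rangle+\frac\sigma2\|r\|^2 .
\end{aligned}
$$

The sum of these three relations is

$$
G(w_{k+1})+V(\hat u-z^\star)\le V(u_k-z^\star). \tag{8}
$$

*Step 3: the triangle inequality.* Let $S_k=\sum_{t=1}^kG(w_t)\ge0$ and $R_k=\sqrt{S_k+V(u_k-z^\star)}$. Thus $R_k$ is the length of $(\sqrt{S_k},\,u_k-z^\star)$ for the Hilbert norm $(s,z)\mapsto\sqrt{s^2+V(z)}$. The triangle inequality for this norm, followed by (8), gives

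$$
R_{k+1}\le\sqrt{S_k+G(w_{k+1})+V(\hat u-z^\star)}+\sqrt{V(e)}\le R_k+\sqrt\sigma\,\delta .
$$

Since $R_0=\sqrt{V_0}$, it follows that

$$
R_k\le\sqrt{V_0}+\sqrt\sigma\,\delta k. \tag{9}
$$

By convexity, $kG(\overline w^k)\le S_k\le R_k^2$, which proves (3).

Keeping only the first term of $G$ in (3) gives (4). Keeping only the second, and using $(a+b)^2\le2a^2+2b^2$, gives

$$
\|X\overline w^k-y\|^2\le\frac4{\sigma(1-\varepsilon)}\left[\sigma\delta^2k+\frac{V_0}k\right].
$$

This implies (5), because $4\le2(1+\varepsilon)/\varepsilon$. $\qquad\blacksquare$

### B.2 Proof of Proposition 2

Take $\varepsilon=1$ above. Summing the dual updates gives $\theta_k-\theta_0=\sigma k\,(X\overline w^k-y^\delta)$. By the definition of $R_j$, we have $\|\theta_j-\theta^\star\|\le\sqrt{2\sigma}\,R_j$ for all $j\ge0$. Hence

$$
\|X\overline w^k-y\|\le\delta+\frac{\|\theta_k-\theta_0\|}{\sigma k}
\le\delta+\sqrt{\frac2\sigma}\;\frac{R_0+R_k}k ,
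$$

and (9) yields (6). $\qquad\blacksquare$

### B.3 Proof of Corollary 5

For completeness, we include the argument for the error bound of Grasmair et al. (2011). Let $g=-X^\top\theta^\star\in\partial\|\cdot\|_1(w^\star)$. Then $\|g\|_\infty\le1$, $\ \langle g,w^\star\rangle=\|w^\star\|_1$, and $w^\star$ vanishes outside $\Gamma$. Choose $m\in[0,1)$ with $|g_j|\le m$ for all $j\notin\Gamma$. By injectivity, there is $\kappa>0$ such that $\|a\|\le\kappa\|Xa\|$ for all $a$ supported on $\Gamma$.

For $x\in\mathbb R^p$, write $x-w^\star=a+b$, with $a$ supported on $\Gamma$ and $b$ on its complement. Then

$$
D(x)=\sum_{j=1}^p\big(|x_j|-g_jx_j\big)\ge(1-m)\|b\|_1\ge(1-m)\|b\|,
\qquad
\|a\|\le\kappa\big(\|Xx-y\|+\|X\|\,\|b\|\big).
$$

Therefore

$$
\|x-w^\star\|\le\kappa\|Xx-y\|+\frac{1+\kappa\|X\|}{1-m}\,D(x).
$$

Take $x=\overline w^k$ and apply Corollary 3. $\qquad\blacksquare$
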